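# Minimizing Lipschitz convex functions in $n^{5/2+o(1)}$ operations by random subspace steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a Lipschitz convex function of $n$ variables, given by its values and subgradients. Cutting-plane methods reach relative accuracy $\epsilon$ with about $n$ oracle calls and $n^3$ further operations. We present a randomized method that needs $n$ calls and $n^{5/2+o(1)}$ operations of exact real arithmetic. All these bounds are up to powers of $\ln(n/\epsilon)$. For structured objectives $F(Ax,x)$ with a dense $m\times n$ matrix $A$ and a linear-time oracle for $F$, the total cost drops from $(m+n)n^2$ to $(m+n)n^{3/2+o(1)}$. No smoothness is required. The exponent $5/2$ uses a recent bound for rectangular matrix multiplication; the bound known since 2018 gives $2.545$.

**Keywords:** Convex optimization, structural optimization, cutting-plane methods, random subspace methods, complexity bounds

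## 1 Introduction

**Motivation.** Nesterov and Stich [14] compared methods by their total computational time on objectives

$$f(x)=F(Ax,x). \tag{1.1}$$

Here $A$ is a dense $m\times n$ matrix, and the oracle of the convex function $F$ costs $O(m+n)$ operations. A gradient of $f$ needs two products with $A$, while a step along one stored direction is as cheap as the oracle. For smooth $f$ with coordinate constants $L_i$ and a minimizer within distance $R$, their accelerated coordinate method reaches absolute accuracy $\delta$ in

$$O\Big((m+n)\,R\,\delta^{-1/2}\sum_{i=1}^n L_i^{1/2}\Big) \tag{1.2}$$

operations. On some dense problems this is $\sqrt n$ times better than the bound for the fast gradient method.

For high accuracy, or for nonsmooth and badly conditioned functions, one turns to cutting-plane methods [2, 18]. After Lee, Sidford and Wong [13] and Jiang, Lee, Song and Wong [11], they need $O(n\ln(n/\epsilon))$ oracle calls for relative accuracy $\epsilon$, and $O(n^2)$ operations per call. Obozov and Gasnikov [15] recently obtained this cost per iteration deterministically. For (1.1), the total is

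$$O\big((m+n)\,n^2\ln(n/\epsilon)\big). \tag{1.3}$$

This is the best published bound that we know. The imbalance removed in [14] appears here again: even for $m=0$, each linear-time oracle call is followed by a product with a dense inverse Hessian.

In this paper we show that the factor $\sqrt n$ can be gained here too, for every Lipschitz convex function. Up to powers of $\ln(n/\epsilon)$, our randomized method makes $n$ oracle calls and

$$(m+n)\,n^{3/2+o(1)} \tag{1.4}$$

operations (Theorem 1). This improves (1.3) polynomially whenever $\ln(1/\epsilon)=n^{o(1)}$. The case $m=0$ is general black-box convex minimization.

The method multiplies by dense square matrices only once per round of about $\sqrt n$ cuts. Inside a round it moves along random directions whose images are stored. Such steps leave a large error in the query point, and a cut aligned with this error is useless. We resolve this difficulty in three steps.

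- Using function values, we get a cut near a given point while showing the oracle only a noisy copy of that point.
- We construct a cutting-plane scheme whose center moves slowly and whose metric stays close, in trace, to the metric of this noise.
- The noise limits what the oracle can learn about the error. Therefore most cuts are useful.

Several ingredients come from earlier work. Gaussian perturbation of queries is used in randomized smoothing [6]. Trial points between a record point and a center are standard in accelerated methods, and are combined with cuts in [15]. Random approximate steps with lazy updates are central to the linear programming algorithm of [4]. We also use the determinant argument of [10], the dyadic summation of [7], the online multiplication schedule of [8], and the information bound on adaptive selection of [16]. The idea of protecting internal randomness by added noise appears in [9].

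**Contents.** Section 2 shows how to get cuts from masked queries, and Section 3 describes the cutting-plane scheme. In Section 4 we present the method and analyze one round. Section 5 bounds the total time, and Section 6 gives applications.

**Notation.** For $H\succ0$, put $\|x\|_H=\langle Hx,x\rangle^{1/2}$. Let $n\ge2$, $\epsilon\le\frac12$, and $\Lambda=\lceil C_0\ln(n/\epsilon)\rceil$, where $C_0$ is a large absolute constant. The letter $C$ denotes absolute constants independent of $C_0$, and $\tilde O$ hides fixed powers of $\Lambda$. Real arithmetic, comparisons, square roots and standard Gaussian numbers have unit cost.

Let $\bar\omega\ge 2$ be the exponent of rectangular multiplication: for every $\eta>0$, a matrix product with dimensions $k,k,\sqrt k$, in any order, costs $O(k^{\bar\omega+\eta})$ operations. By [12], $\bar\omega<2.045$. By the recent preprint [17, Corollary 1.2], $\bar\omega=2$; see also [1].

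We use three facts on standard Gaussian vectors $\zeta\in\mathbb R^n$ and matrices $G$.

**(G1)** If $\Pr(\zeta\in K)\ge\frac12$, then $\Pr(\operatorname{dist}(\zeta,K)>t)\le e^{-t^2/2}$. Also $\Pr(\|\zeta\|>\sqrt n+t)\le e^{-t^2/2}$.

**(G2)** If $G$ is $k\times D$ with $k\le D$, its singular values are within $\sqrt k+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$ [5].

**(G3)** Suppose $G$ is observed only through products $x^TG$ and $G\alpha$ with adaptively chosen vectors. Let $P_L$ and $P_R$ project onto the spans of the vectors $x$ and $\alpha$. Given the observations, $P_L^\perp GP_R^\perp$ is distributed as $P_L^\perp G'P_R^\perp$ for an independent copy $G'$. This follows by induction from rotation invariance; cf. [3].

## 2 Cuts from masked queries

Let $f$ be convex and $1$-Lipschitz on $\mathbb R^n$. Its oracle is a fixed measurable map returning the value and a subgradient. Let $f_*=f(x_*)$ be the minimum of $f$ on the unit ball. Until Section 5 we study the following problem.

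**Level problem.** Given $\ell_*\le f(0)$ with $f_*\le\ell_*-\epsilon$, find $y$ with $f(y)\le\ell_*+\epsilon$.

Note that $f\le\ell_*$ on the ball $Q=\{x:\|x-x_*\|\le\epsilon\}$. We fix the parameters

$$\theta=\frac1{\sqrt n},\quad \tau=\frac1{8\Lambda},\quad c=\frac\tau{20},\quad \sigma=\frac c{5\sqrt\Lambda},\quad T=\Big\lceil\frac{17n\Lambda}{c^2}\Big\rceil. \tag{2.1}$$

For large $C_0$ we have $1+T^3/\epsilon^2\le2^\Lambda$.

A pair $(x,\ell)$ is an *anchor* for $M\succ0$ if

$$\Pr\big(f(x+\theta\xi)\le\ell\big)\ge\tfrac78,\qquad \xi\sim\mathcal N(0,\sigma^2M^{-1}).$$

By Markov's inequality, $(0,f(0)+1)$ is an anchor for $I$.

> **Procedure $\mathrm{Test}(z,M)$** (2.2)
>
> 1. Put $x^+=(1-\theta)x+\theta z$ and $\ell^+=(1-\theta)\ell+\theta\ell_*$.
> 2. Repeat $16\Lambda$ times: draw a *mask* $\xi\sim\mathcal N(0,\sigma^2M^{-1})$ and call the oracle at $y=x^++\theta\xi$. If $f(y)>\ell^+$, stop and return the subgradient $g$.
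> 3. If no subgradient was returned, *accept*: replace $(x,\ell)$ by $(x^+,\ell^+)$.

The oracle sees $z$ only through the *masked points* $z+\xi$. Initially $\ell-\ell_*\le2$. Hence, after $K_a=\lceil\sqrt n\ln(2/\epsilon)\rceil$ acceptances, the last point $y$ solves the level problem.

**Lemma 1** *Let $(x,\ell)$ be an anchor for some $M'\preceq M$. With probability at least $1-e^{-\Lambda}$, either the test accepts and $(x^+,\ell^+)$ is an anchor for $M$, or it returns $g\ne0$ with*

$$\langle g,q-z\rangle\le c\,\|g\|_{M^{-1}}\qquad\forall q\in Q. \tag{2.3}$$

**Proof:**
If $(x^+,\ell^+)$ is not an anchor for $M$, the test accepts with probability at most $(7/8)^{16\Lambda}\le e^{-2\Lambda}$.

Let $K=\{\xi:f(x+\theta\xi)\le\ell\}$. Take a mask $\xi$ and an independent $\xi_1\sim\mathcal N(0,\sigma^2(M'^{-1}-M^{-1}))$. Each of $\xi\pm\xi_1$ lies in $K$ with probability at least $\frac78$. Since $K$ is convex, $\Pr(\xi\in K)\ge\frac34$. By (G1), except with probability $32\Lambda e^{-2\Lambda}$, every mask satisfies $\|\xi\|_M\le\sigma(\sqrt n+2\sqrt\Lambda)$ and has a point $\xi'\in K$ with $\|\xi-\xi'\|_M\le2\sigma\sqrt\Lambda$.

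Suppose $f(y)>\ell^+$. For $q\in Q$, the point $y'=(1-\theta)(x+\theta\xi')+\theta q$ has $f(y')\le\ell^+$. Thus $\langle g,y'-y\rangle<0$, which means

$$\langle g,q-z\rangle<\langle g,(1-\theta)(\xi-\xi')+\theta\xi\rangle\le\sigma(1+4\sqrt\Lambda)\|g\|_{M^{-1}}.\qquad\square$$

## 3 Cutting-plane scheme with doubling weights

A *cut* is an affine function $r_j$ with gradient $a_j$, nonnegative on $Q$. It has a weight $w_j$ and a loss

$$\psi_j(r)=\frac{r^2}{2w_j}-p_jr-\kappa_j.$$

Define

$$\Psi(x)=\tfrac12\|x\|^2+\sum_j\psi_j(r_j(x)),\qquad H=I+\sum_j\frac{a_ja_j^T}{w_j},\qquad M=I+\sum_ja_ja_j^T,\qquad \Omega=\sum_jw_j.$$

The minimizer $v$ of $\Psi$ is the *center*, and $\Psi^*=\Psi(v)$. We start with no cuts and alternate two operations.

**Add.** Append a cut $r$ with gradient $a$ and parameters $w=p=1$, $\kappa=0$. The operation is *admissible* if

$$r\ge0\ \text{on } Q,\qquad \tfrac c2\le\|a\|_{H^{-1}}\le c,\qquad |r(v)|\le3c^2. \tag{3.1}$$

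**Relax at a point $u$.** Choose a set $S$ that contains all $j$ with $|r_j(u)|\ge\tau w_j$, and only indices with $|r_j(u)|\ge\frac12\tau w_j$. For each $j\in S$, subtract $(r-r_j(u))^2/(4w_j)$ from $\psi_j(r)$. The operation is *admissible* if

$$\max_j\frac{(r_j(u)-r_j(v))^2}{w_j}\le c^2,\qquad \sum_{j\in S}\frac{(r_j(u)-r_j(v))^2}{w_j}\le c^2. \tag{3.2}$$

Relaxing cut $j$ doubles $w_j$, decreases $p_j$ by $r_j(u)/(2w_j)$, and increases $\kappa_j$ by $r_j(u)^2/(4w_j)$, with the old weight in both formulas. It does not change $\nabla\Psi(u)$. The matrix $M$ only grows, and $M\succeq H$.

**Lemma 2** *If all operations are admissible, fewer than $T$ cuts are added. At all times,*

$$\Omega\le2T,\qquad \operatorname{tr}(MH^{-1})\le3T,\qquad |r_j(v)|\le2\tau w_j.$$

**Proof:**
Mark the quantities after an operation by $+$. For Add, $\nabla\Psi^+(v)=(r(v)-1)a$ and $\Psi^+\ge\Psi-r$. Hence $\|v^+-v\|_{H^+}\le2c$, and $\Psi^*$ changes by at most $4c^2$.

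For Relax, $H^+\succeq\frac12H$. By (3.2), $\Psi^+(v)\ge\Psi^*-\frac14c^2$ and $\|\nabla\Psi^+(v)\|_{H^{-1}}\le\frac c2$. Hence $\|v^+-v\|_{H^+}\le c$, and $\Psi^*$ decreases by an amount in $[0,c^2]$. So, with $k$ cuts, $\Psi^*\ge-5c^2k$.

Note that $\|a_j\|_{H^{-1}}\le\sqrt{w_j}\le w_j$. By induction, $|r_j(v)|\le(\tau+2c)w_j$ after Relax and $|r_j(v)|\le(\tau+4c)w_j$ after Add. Indeed, the latter bound gives $|r_j(u)|\le2\tau w_j$ at the next Relax, so $|r_j(u)|\le\tau w_j^+$ for all $j$. Consequently, each relaxation changes $p_j$ by at most $\tau$, and

$$\tfrac1{16}\tau^2(w_j-1)\le\kappa_j\le\tau^2w_j. \tag{3.3}$$

Assume that $k\le T$ and all $w_j\le2^\Lambda$. Then $|p_j-1|\le\frac18$, and

$$\lambda_j:=p_j-r_j(v)/w_j\in[\tfrac58,\tfrac{11}8].$$

The optimality condition is $v=\sum_j\lambda_ja_j$, and $\psi_j(r_j(v))\le-\lambda_jr_j(v)-\kappa_j$. Therefore

$$\Psi^*\le\tfrac12\|v\|^2+\langle v,x_*-v\rangle-\sum_j\lambda_jr_j(x_*)-\sum_j\kappa_j .$$

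The first two terms add up to at most $\frac12$. Thus

$$\tfrac12\sum_jr_j(x_*)+\sum_j\kappa_j\le\tfrac12+5c^2k. \tag{3.4}$$

By (3.3), $\sum_j(w_j-1)\le8/\tau^2+k/5\le T/2$. In particular $w_j\le2^{\Lambda-1}$, so our assumption on the weights survives the next operation. It follows that $\Omega\le2T$ and $\operatorname{tr}(MH^{-1})\le n+\Omega\le3T$.

Suppose $k=T$. Since $r_j\ge0$ on $Q$, (3.4) gives $\|a_j\|\le r_j(x_*)/\epsilon\le T/\epsilon$. At least $T/2$ cuts have never been relaxed. Add their terms $a_ja_j^T$ to $I$ in order of arrival. Each partial sum is dominated by the matrix $H$ at the arrival of the next such cut, so each term multiplies the determinant by at least $1+c^2/4$. We get

$$e^{c^2T/16}\le(1+T^3/\epsilon^2)^n\le e^{n\Lambda},$$

which contradicts (2.1). $\square$

The next lemma bounds the *square* of the displacement of the center by the growth of $\Omega$.

**Lemma 3** *Let all operations be admissible. Consider two moments, and mark the later one by a prime. Let $U$ be the Hessian of the part $\Psi_U$ of $\Psi$ obtained by omitting all cuts added or relaxed between them. Then*

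$$\|v'-v\|_U^2\le8(\Omega'-\Omega).$$

**Proof:**
Let $J$ be the set of omitted cuts, and $w_J=\sum_{j\in J}w_j'\le2(\Omega'-\Omega)$. By the preceding proof, $|\psi_j(r_j(v))|\le\frac12w_j$ at all times, and $\Psi^*$ grows by at most $4c^2w_J$. Hence

$$\Psi_U(v')-\Psi_U(v)\le(1+4c^2)w_J.$$

Also $\nabla\Psi_U(v)=\sum\lambda_ja_j$, where the sum is over the cuts of $J$ present at the first moment. So

$$\langle\nabla\Psi_U(v),v'-v\rangle\ge-\tfrac{11}8\cdot4\tau w_J.$$

Subtracting, we get $\frac12\|v'-v\|_U^2\le2w_J$. $\square$

## 4 Random subspace method

### 4.1 One round

Put

$$b=\lceil\sqrt n\rceil,\qquad D_0=b\Lambda^7,\qquad \gamma=D_0^{-1/2}.$$

The method works in rounds of at most $b$ steps. At the start of a round, the center is known exactly. Throughout Section 4 we use affine coordinates in which *this center is $0$ and the initial Hessian is $I$*. The initial matrix $M_0$ then satisfies

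$$M_0\succeq I,\qquad \operatorname{tr}M_0\le3T. \tag{4.1}$$

Cuts from earlier rounds are called *old*. The *active vectors* are the subgradients returned in the round and the gradients of the old cuts relaxed in the round. There will be at most $b$ of each kind. Let $P$ be the orthogonal projector onto their current span. Let $\mathcal E$ be the span of those of the second kind, and let $\Pi$ project onto $\mathcal E^\perp$.

We have $\Psi(x)=\frac12\|x\|^2+\varphi(x)$, where $\varphi$ depends only on $Px$. Thus $Pv=v$, and $H$ commutes with $P$ and equals $I$ on $\ker P$. The regularizer and the old cuts not relaxed in the round have a positive definite Hessian that equals $I$ on $\mathcal E^\perp$. So this Hessian dominates $\Pi$, and therefore

$$H\succeq\Pi,\qquad \Pi H^{-1}\Pi\preceq\Pi,\qquad \|\Pi(v'-v)\|^2\le8(\Omega'-\Omega). \tag{4.2}$$

The last bound is Lemma 3 for two moments of the round, with $\Pi$ taken at the later one.

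For $t\ge1$, let $d(t)$ be the largest power of two dividing $t$, and $t^-=t-d(t)$. Let $\mathcal C(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$. Then $|\mathcal C(t)|\le\Lambda$, and $s\in\mathcal C(t)$ exactly when $s\le t<s+d(s)$.

We keep two sequences, with $u_0=z_0=0$. The point $u_t$ estimates the center and is never shown to the oracle. The point $z_t$ is used in the tests. Each of the following three computations draws a fresh standard Gaussian $n\times D$ *block* $Z$ and optimizes over $\alpha\in\mathbb R^D$ and $y\in\mathcal E$.

**(N)** For an active vector $g$, take $D=D_0$ and compute $N\ge0$ from
$$N^2=\tfrac43\max\big\{2\langle g,h\rangle-D\|\alpha\|^2-\langle(H-\Pi)h,h\rangle:\ h=\Pi Z\alpha+y\big\}.$$

**(U)** Put $u_t=\Pi(u_{t^-}+Z\alpha)+y$, where $(\alpha,y)$ minimizes
$$\tfrac D2\|\alpha\|^2+\langle q_{t^-},\Pi Z\alpha\rangle+\tfrac12\|y\|^2+\varphi(u_t).$$
Store $q_t=-\nabla\varphi(u_t)$, with $q_0=0$. By (4.2), this problem is strictly convex.

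**(Z)** Put $z_t=\Pi(z_{t^-}+Z\alpha)+y$, with the smallest $\|\alpha\|$ such that $Pz_t=Pu_t$.

In (U) and (Z) we try $D=D_0,2D_0,4D_0,\dots$, each time with a new block, until $\|\alpha\|\le\gamma$.

> **One round** (4.3)
>
> For $t=1,\dots,b$:
>
> 1. Run $\mathrm{Test}(z_{t-1},M)$. If it accepts, end the round. Otherwise make the returned vector $g$ active and compute $N$ by (N).
> 2. If $|\langle g,z_{t-1}-u_{t-1}\rangle|>cN$, call the step *spoiled*. Otherwise Add the cut
> $$r(x)=\tfrac cN\langle g,u_{t-1}-x\rangle+2c^2 .$$
> 3. Compute $u_t$ by (U).
> 4. If a cut was added, put $S=\{j:|r_j(u_t)|\ge\tau w_j\}$. If this would bring the number of old cuts relaxed in the round above $b$, end the round. Otherwise Relax at $u_t$.
> 5. Compute $z_t$ by (Z).
>
> Also end the round as soon as it requests more than $C_1b\Lambda D_0$ columns in total.
>
> At the end, compute the exact center $v$. If the last Add has not been followed by Relax, Relax at $v$ with $S=\{j:|r_j(v)|\ge\frac12\tau w_j\}$.

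The absolute constant $C_1$ is chosen in Lemma 6. In the rest of this section we condition on the start of the round. We assume that the anchor is valid for some matrix $M'\preceq M_0$ and that all earlier operations were admissible.

Let $P_t$ be the projector $P$ at the end of step $t$. For $t$ at or beyond the end of the round, it is the final projector.

In (U) and (Z), the vector $\alpha$ and the decision to stop doubling depend on $Z$ only through $PZ$. Hence

$$P^\perp Z\alpha=\|\alpha\|\,P^\perp\zeta,\qquad \|\alpha\|\le\gamma, \tag{4.4}$$

where $\zeta$ is a standard Gaussian vector independent of the past and of $PZ$.

### 4.2 Accuracy of the estimates

Let $\rho_t=u_t-q_t$ be the gradient of $\Psi$ at $u_t$. Call the round *regular* if three conditions hold.

- Every test satisfies the conclusion of Lemma 1.
- Every block satisfies
$$\|P(ZZ^T/D-I)P\|\le C\sqrt{b\Lambda/D}\le\tfrac14. \tag{4.5}$$
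- If $P'$ projects onto the span of all active vectors of the round and the gradient of any one old cut, then
$$\|P'\rho_t\|\le\tfrac c2\quad\text{for all } t. \tag{4.6}$$

**Lemma 4** *The round is regular with probability at least $1-Cb\Lambda e^{-\Lambda}$. In a regular round all operations are admissible.*

**Proof:**
The first two conditions follow from Lemma 1 and (G2). For the third, the optimality conditions in (U) are

$$(I-\Pi)(u_t-q_t)=0,\qquad \alpha=Z^Th/D,\quad\text{where } h=\Pi(q_t-q_{t^-})=Ph.$$

With $e_t=Z\alpha-h=(ZZ^T/D-I)h$, they give

$$\rho_t=\Pi(\rho_{t^-}+e_t)=\Pi\sum_{s\in\mathcal C(t)}e_s. \tag{4.7}$$

By (4.5), $\|h\|\le2\sqrt D\|\alpha\|\le2\gamma\sqrt D$. So $\|Pe_t\|\le C\gamma\sqrt{b\Lambda}$ for the current $P$. The remaining part of $e_t$ has the form (4.4).

The rest of the round depends on this vector $\zeta$ in only two ways. It uses inner products of $\zeta$ with active directions, and it uses $\zeta$ to decide which old cuts become active, at which steps, and whether step 4 ends the round. The record of these decisions, together with the extra index in $P'$, has at most $e^{Cb\Lambda}$ possible values.

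Fix one record, and consider the process that follows it regardless of the data. This process observes $\zeta$ along at most $2b+1$ adaptively chosen directions. By (G3), its value of $\|P'P^\perp\zeta\|^2$ is stochastically dominated by $\chi^2_{2b+1}$. Since $\mathsf E\,e^{\chi^2_k/4}=2^{k/2}$, a union bound over the records gives $\|P'P^\perp\zeta\|^2\le Cb\Lambda$, except with probability $e^{-\Lambda}$.

Thus $\|P'e_t\|\le C\gamma\sqrt{b\Lambda}=C\Lambda^{-3}$ for all $t$. The projectors $P'$ and $\Pi$ commute, so (4.7) gives (4.6) for large $C_0$.

Now let the round be regular. When $u_t$ is computed, $u_t-v=H^{-1}\rho_t$ and $\Pi\rho_t=\rho_t$. By (4.2),

$$\|P'(u_t-v)\|_H\le\|P'\rho_t\|\le\tfrac c2. \tag{4.8}$$

This implies (3.2) in step 4, since the range of $P'$ contains the gradients of all cuts in $S$ and of any one further cut. Relax preserves $\rho_t$ and at most halves $H$. So after it the left side of (4.8) is at most $c$, and the next subgradient satisfies

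$$|\langle g,u_t-v\rangle|\le c\|g\|_{H^{-1}}.$$

In (N), fix $Ph$. By (4.5), the least value of $D\|\alpha\|^2$ is between $\frac45$ and $\frac43$ times $\|\Pi Ph\|^2$. Since $H-\Pi\succeq0$ vanishes on $\ker P$, this gives

$$\|g\|_{H^{-1}}\le N\le2\|g\|_{H^{-1}}.$$

Together with (2.3) and $M\succeq H$, these bounds prove (3.1) at every unspoiled step. The closing Relax is exact. $\square$

### 4.3 Information available to the oracle

Let $n_s=P_s^\perp Z\alpha$ be the noise created by (Z) at step $s$, or zero if that computation is not completed. Then

$$z_t=P_tu_t+P_t^\perp\bar n_t,\qquad \bar n_t=\sum_{s\in\mathcal C(t)}n_s. \tag{4.9}$$

The noise $n_s$ enters the tests of the $d(s)$ steps following step $s$. We measure how much of it the active vectors capture during this time:

$$X=\sum_s\|P_{s+d(s)}\,n_s\|^2.$$

**Lemma 5** $\ \mathsf E X\le Cb\Lambda^{-4}$.

**Proof:**
Removing the limit on the number of columns can only increase $X$, so we remove it. The blocks used in (N) and (U) then form an independent sequence, and we condition on all of them. Fix $s$, and condition also on everything that precedes the vector $\zeta$ representing $n_s$ in (4.4).

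Let $Y$ be the list of masked points and of the bits "spoiled or not" in steps $s+1,\dots,s+d(s)$. The anchor is fixed during the round. So the active vectors, $\Psi$, $M$ and $u_t$ in these steps are functions of the corresponding initial parts of $Y$.

We define a reference law under which $Y$ is independent of $\zeta$. The bits are fair. For a test at $z_t$, let $\mathcal V$ be the range of $P_t$, and put $\mathcal L=\mathcal V+M_0^{-1}\mathcal V$. Then $\dim\mathcal L\le4b$. In $M$-orthonormal coordinates, the reference masked point is Gaussian with mean $P_tu_t$. Its variance is $\sigma^2(1+3T)$ along $\mathcal L$, and $\sigma^2$ along the orthogonal complement.

The true masked point has variance $\sigma^2$, and its mean is shifted by $k=P_t^\perp\bar n_t$. The quadratic forms $M$ and $M_0$ agree on $\mathcal V^\perp$. By (4.1),

$$\|k\|_M^2\le3T\|\bar n_t\|_{M_0}^2.$$

Let $k'$ be the $M_0$-orthogonal projection of $\bar n_t$ onto $\mathcal V^\perp$. Then $k-k'\in\mathcal L$ and $\|k'\|_M\le\|\bar n_t\|_{M_0}$. Hence the Kullback–Leibler divergence of the true law of this point from the reference law is at most

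$$\frac{\|k'\|_M^2}{2\sigma^2}+\frac{\|k\|_M^2}{2\sigma^2(1+3T)}+2b\ln(1+3T)\le\frac{\|\bar n_t\|^2_{M_0}}{\sigma^2}+2b\Lambda .$$

By (4.1) and (4.4), $\mathsf E\|\bar n_t\|_{M_0}^2\le3T\Lambda^2\gamma^2$. Since $T\le Cn\Lambda^3$ and $\sigma^{-2}\le C\Lambda^3$, the expected divergence is at most $Cb\Lambda$ per masked point. Each bit contributes at most $\ln2$.

Let $\Delta$ be the divergence of the joint law of $(\zeta,Y)$ from the reference law. The chain rule and convexity of the divergence give

$$\mathsf E\Delta\le C\,d(s)\,b\Lambda^2.$$

Under the reference law, $\bar P=P_{s+d(s)}$ is independent of $\zeta$ and has rank at most $2b$. So the reference expectation of $e^{\|\bar P\zeta\|^2/4}$ is at most $2^b$. The entropy inequality $\mathsf E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\ln\mathsf E_\nu e^\phi$ now gives

$$\mathsf E\|\bar Pn_s\|^2\le\gamma^2\,\mathsf E\|\bar P\zeta\|^2\le4\gamma^2(\mathsf E\Delta+b)\le C\,d(s)\Lambda^{-5}.$$

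It remains to note that $\sum_{s\le b}d(s)\le b\Lambda$. $\square$

### 4.4 Progress of a round

Call the round *productive* if a test accepts or $\Omega$ grows by at least $b/2$.

**Lemma 6** *A regular round with $X\le c^2b/(8\Lambda)$ is productive.*

**Proof:**
Assume that it is not. We show that the round makes all $b$ steps and that at most half of them are spoiled.

*Step 4 does not end the round.* Otherwise, by (4.8), the closing Relax would include the whole set $S$ of that step. Then $\Omega$ would grow by more than $b$.

*The columns suffice.* Let $v_t$ and $\Omega_t$ be the values at the moment of (U) in step $t$. Consider any trial of (U). Using $q_t=Pu_t-P\rho_t$, the same identity for $t^-$, and the first inequalities in (4.2) and (4.8), we get

$$\|h\|\le\|\Pi(v_t-v_{t^-})\|+2\|P\rho_t\|+2\|P\rho_{t^-}\|.$$

By (4.5)–(4.7), $\|P\rho_{t^-}\|\le\frac c2$ and $\|P\rho_t\|\le\frac c2+\frac14\|h\|$. Hence

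$$D\|\alpha\|^2\le\tfrac54\|h\|^2\le C(\Omega_t-\Omega_{t^-}+1).$$

In a trial of (Z), we have $D\|\alpha\|^2\le\frac43\|\Pi P_t(u_t-z_{t^-})\|^2$. By (4.9),

$$P_t(u_t-z_{t^-})=(P_tu_t-P_{t^-}u_{t^-})-(P_t-P_{t^-})\bar n_{t^-}.$$

With (4.2) and (4.8), this gives

$$D\|\alpha\|^2\le C\big(\Omega_t-\Omega_{t^-}+1+\|(P_t-P_{t^-})\bar n_{t^-}\|^2\big).$$

A trial succeeds once $D\gamma^2=D/D_0$ exceeds the corresponding bound. The intervals $(t^-,t]$ of a given length are disjoint, and $t<s+d(s)$ for $s\in\mathcal C(t^-)$. Therefore

$$\sum_t(\Omega_t-\Omega_{t^-})\le\Lambda b,\qquad \sum_t\|(P_t-P_{t^-})\bar n_{t^-}\|^2\le\Lambda^2X\le b.$$

So the round requests at most $Cb\Lambda D_0$ columns. We take $C_1$ larger than this constant.

*Few steps are spoiled.* By (4.9), $z_t-u_t=P_t^\perp(\bar n_t-\rho_t)$. The subgradient of step $t+1$ satisfies $\|P_t^\perp g\|\le\|g\|_{H^{-1}}\le N$. Hence

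$$|\langle g,z_t-u_t\rangle|\le N\big(\|(P_{t+1}-P_t)\bar n_t\|+\tfrac c2\big).$$

A spoiled step thus has $\|(P_{t+1}-P_t)\bar n_t\|>c/2$. Since $\sum_t\|(P_{t+1}-P_t)\bar n_t\|^2\le\Lambda X$, there are at most $4\Lambda X/c^2\le b/2$ such steps.

So at least $b/2$ cuts are added, a contradiction. $\square$

## 5 Total computational time

We return to the original coordinates and to objectives of the form (1.1). Fix $\eta>0$, and put

$$\mathcal T=(m+n)\,n^{\bar\omega-1+\eta}.$$

By splitting into blocks, a *thin product*, with dimensions $\tilde O(m+n)$, $\tilde O(n)$ and $\tilde O(b)$ in any order, costs $\tilde O(\mathcal T)$ operations.

**Lemma 7** *Any $K\ge\sqrt n$ rounds, with at most $T$ cuts and $\tilde O(n)$ relaxations of individual cuts, can be performed in $\tilde O(K\mathcal T)$ operations besides the calls to the oracle of $F$.*

**Proof:**
*Stored data.* Let $B$ be the $(n+T)\times n$ matrix consisting of $I$, the rows $a_j^T/\sqrt{w_j}$, and zero rows for future cuts. At the start of a round, $H=B^TB$. Let $J$ be $B$ stacked over $A$.

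Every point $x$ is stored as $Jx$, which contains $x$, $Ax$ and the linear parts of the old cuts. So the oracle of $F$ can be called directly. Its answer $(g_s,g_x)$ represents $g=A^Tg_s+g_x$, which can be applied to a stored point in $O(m+n)$ operations.

We keep a standard Gaussian matrix $G$ with $n+T$ rows and $K_0D_0=\tilde O(n)$ columns, where $K_0=\lceil C_1b\Lambda\rceil+2b$. We also keep

$$H^{-1},\qquad JH^{-1}B^T,\qquad JH^{-1}B^TG,$$

and the analogues of the first two matrices with all weights equal to one. The columns of $H^{-1}B^TG$ have law $\mathcal N(0,H^{-1})$. So they are standard in the coordinates of Section 4, and they supply the blocks $Z$. The space $\mathcal E$ is spanned by the vectors $H^{-1}a_j$ with the initial $H$ of the round, which are stored up to scaling. The initial data cost $O(\sqrt n)$ thin products.

*Subspace steps.* Problems (N), (U) and (Z) are determined by the values of the at most $2b$ active functionals on three kinds of vectors: the columns of $Z$, the generators of $\mathcal E$, and a constant number of stored points. The last two kinds cost $\tilde O((m+n)b^2)$ per round.

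The optimal $\alpha$ lies in the row space of the $2b\times D$ matrix of values on $Z$. So it is found in $O(b^2D)$ operations. Forming the new point costs $\tilde O((m+n)D)$, after which $S$ can be read off. Since a round uses $\tilde O(n)$ columns, these costs total $\tilde O((m+n)n)$.

*Values on the blocks.* Split the columns into $K_0$ groups of $D_0$. Number consecutively the events of two types: a vector becomes active, or a group is requested. If event $k$ is a request, it receives group $k$.

After event $k$, multiply the active functionals with event numbers in $(k-d(k),k]$ by the groups with numbers in $(k,k+d(k)]$. Every pair $i<j$ is covered in time, namely at the $k\in[i,j)$ with the largest $d(k)$.

For $d=d(k)$, this product has dimensions $d$, $m+n$ and $dD_0$. It splits into $\tilde O((m+n)b/d^3)$ products with dimensions $d,d^2,d^2$, each costing $O(d^{2\bar\omega+2\eta})$. There are at most $K_0/d$ such events, and $d^2=\tilde O(n)$. So all of them cost

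$$\tilde O\big((m+n)\,n\,d^{2(\bar\omega-2+\eta)}\big)=\tilde O(\mathcal T).$$

There are $\tilde O(1)$ values of $d$.

*Masks.* At the start of the round, one thin product gives $17\Lambda b+1$ independent pairs $(\xi,\chi)$ with $\xi\sim\mathcal N(0,M_0^{-1})$ and $\chi\sim\mathcal N(0,I_b)$. With the $i$th cut added in the round, associate the functional $\langle a_i,\xi\rangle-\chi_i$.

To get a mask, choose a unit coefficient vector that is orthogonal to all earlier ones and whose combination of the pairs annihilates all these functionals. By (G3), this combination is independent of the past given the cuts, and it has the law of a pair conditioned on the functionals being zero. Its first component has density proportional to

$$\exp\Big(-\tfrac12\|\xi\|_{M_0}^2-\tfrac12\sum_i\langle a_i,\xi\rangle^2\Big).$$

So it is $\mathcal N(0,M^{-1})$, and we multiply it by $\sigma$. Each mask costs $\tilde O((m+n)b)$.

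*End of the round.* One thin product gives the new gradients $a_j$ explicitly.

The decisions of the round used $G$ only through at most $2b$ products from the left and $2b$ products from the right. In the notation of (G3), replace $G$ by

$$G'+P_L^\perp(G-G')P_R^\perp.$$

The new matrix is standard Gaussian and independent of the history of the method. It differs from $G$ by a matrix of rank at most $4b$. Only $P_LG'$ and $P_L^\perp G'P_R$ have to be generated, and the projectors cost $\tilde O(nb^2)$.

The matrix $B$ changes in $O(b)$ rows, and by the Woodbury identity $H^{-1}$ changes by rank $O(b)$. Hence all stored matrices are updated by $O(1)$ thin products. The exact center then costs $\tilde O((m+n)n)$. The closing Relax is processed in batches of $b$ cuts, which adds $K+\tilde O(\sqrt n)$ such updates in total. $\square$

**Theorem 1** *Let $F$ be a convex function on $\mathbb R^{m+n}$, $m\ge0$, given by an oracle for values and subgradients. Let $f(x)=F(Ax,x)$ be $L$-Lipschitz on $\mathbb R^n$. Given $A$, $L$, $R>0$ and $\epsilon\in(0,\frac12]$, a randomized method finds, with probability at least $1-\epsilon/n$, a point $y$ such that*

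$$f(y)\le\min_{\|x\|\le R}f(x)+\epsilon LR.$$

*It makes $O(n\ln^6(n/\epsilon))$ oracle calls. For every fixed $\eta>0$, it can be implemented with*

$$\tilde O\big((m+n)\,n^{\bar\omega-1/2+\eta}\big) \tag{5.1}$$

*further operations of exact real arithmetic. With $\bar\omega=2$ [17], this is $\tilde O((m+n)n^{3/2+\eta})$.*

**Proof:**
By scaling, $L=R=1$. Consider the level problem first. Put

$$K=\lceil4(K_a+4T/b)\rceil=O(\sqrt n\Lambda^3).$$

Run at most $K$ rounds, and stop with success after $K_a$ acceptances. Abort if $T$ cuts are added, if $\Omega$ would exceed $2T$, or if some operation is undefined. Then Lemma 7 applies to every run.

By Lemma 4, all rounds are regular with probability at least $\frac56$. In this case, by Lemma 2, the run is not aborted. If it does not succeed, it has fewer than $K/4$ productive rounds. Then, by Lemma 6, more than $3K/4$ rounds have $X>c^2b/(8\Lambda)$.

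By Lemma 5 and Markov's inequality, for large $C_0$ each round preceded only by regular ones has this property with conditional probability at most $\frac14$. So the probability of more than $3K/4$ such rounds is at most $\frac13$. Thus a run succeeds with probability at least $\frac12$, and $\Lambda$ independent runs all fail with probability at most $2^{-\Lambda}$.

Now use bisection. Keep a lower bound $\ell_1$ for $f_*$ and the best value $\ell_2$ found, starting from $f(0)-1$ and $f(0)$. While $\ell_2-\ell_1>8\epsilon$, make $\Lambda$ runs with $\ell_*=\frac12(\ell_1+\ell_2)$. A success always gives a value at most $\ell_*+\epsilon$. After a failure, set $\ell_1=\ell_*-\epsilon$.

The difference $\ell_2-\ell_1$ shrinks by a factor of at least $\frac85$ each time. Except with probability $O(\Lambda2^{-\Lambda})\le\epsilon/n$, all lower bounds are correct, and the final error is at most $8\epsilon$. We apply this with $\epsilon/8$ in place of $\epsilon$.

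There are $O(\Lambda^2)$ runs. Each makes at most $16\Lambda bK=O(n\Lambda^4)$ calls and $\tilde O(K\mathcal T)$ operations. $\square$

**Remark 1** *In [11, Conjecture 1.7] it is conjectured that convex feasibility with a separation oracle requires cubic time; see [15] for partial results. Theorem 1 does not contradict this conjecture. Lemma 1 compares values of one fixed convex function, and a separation oracle gives no such information.*

## 6 Examples of applications

### 6.1 Dense problems with minimax structure

Let

$$f(x)=\max_{u\in U}\{\langle Ax,u\rangle-\phi(u)\},$$

where $U\subset\mathbb R^m$ is compact and a maximizer can be found from $Ax$ in $O(m)$ operations. This is the setting of Section 3.3 in [14]. Neither $U$ nor $\phi$ has to be separable.

Theorem 1 applies directly, with no smoothing, and gives the total time (1.4). Up to lower-order factors, this is better than (1.2) for the smoothed problem as soon as that bound exceeds $n^{3/2}$ coordinate steps. For special functions, such as those of linear programming, faster methods exist [4].

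### 6.2 Non-separable constraints

The method of [14] is unconstrained. Let $V$ be a closed convex subset of the ball of radius $R$, with a projection $\pi$ computable in $\tilde O(m+n)$ operations. The function $f(x)+L\|x-\pi(x)\|$ is convex, $2L$-Lipschitz and of the form (1.1). It is at least $f(\pi(x))$, and it equals $f$ on $V$.

So we can apply Theorem 1 to it and project the answer. This minimizes $f$ over $V$ within the same bound (5.1).

### 6.3 Submodular minimization

Let $h$ be an integer-valued submodular function on the subsets of an $n$-element set, with $h(\emptyset)=0$ and $|h|\le W$. Its Lovász extension $\hat h$ is convex on $\mathbb R^n$, and the entries of its subgradients are at most $2W$ in absolute value. An oracle call needs $n$ values of $h$ and one sorting.

Apply Theorem 1 to $\hat h(x)+2W\operatorname{dist}_{\ell_1}(x,[0,1]^n)$, with $L=4W\sqrt n$, $R=\sqrt n$ and $\epsilon=1/(8Wn)$. After clipping the answer to the cube, one of its threshold sets minimizes $h$.

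Up to powers of $\ln(nW)$, this takes $n^2$ values of $h$ and $n^{5/2+o(1)}$ further operations. The corresponding bound in [13] has $n^3$ further operations.

To conclude, we list the limitations of the method.

- It depends on fast matrix multiplication and has large logarithmic factors. We have made no numerical experiments and claim no practical advantage.
- The analysis is in exact real arithmetic, and we do not bound the bit complexity.
- When $\ln(1/\epsilon)$ is a large power of $n$, the bound (1.3) remains better.
- We have no matching lower bound. It is open whether general convex minimization is possible in the time of one matrix multiplication.
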